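# Faithful Semantic Annihilation of Hidden Markov Patterns with Nearly Minimal Erasure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chattopadhyay, Wen and Ray proposed to recognize a pattern, given as a probabilistic finite state automaton (PFSA), by erasing observed symbols so that white noise remains exactly when the pattern is present. We show that their annihilator lacks this property, even for one of their own test patterns. We then prove the principle in a stronger form. For every irreducible hidden Markov pattern in which all symbols occur, a finite-state eraser with a single output stream maps the pattern to exact white noise. On any individual input, its output is almost surely normal if and only if the input is generic for the pattern. The fraction of symbols kept can be made arbitrarily close to the best possible for any erasure procedure, whatever its memory and look-ahead.

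## I. Introduction and Motivation

This work is concerned with recognizing a known pattern in a symbolic stream by a finite-state device that does nothing but erase symbols.

Patterns are described by probabilistic automata. In a PFSA each state emits a random symbol, and the state and symbol determine the next state. In a hidden Markov model the next state may be random as well.

Chattopadhyay, Wen and Ray [1] considered strongly connected PFSA with positive symbol probabilities. They defined an addition with white noise as its zero, and used the inverse of a pattern to decide which observed symbols to erase. One copy of the inverse is run from each state. Their main result [1, Proposition 7] asserts that one of the resulting streams is white if and only if the source is the pattern. Annihilation later became the basis of data smashing [2], whose successor [3] uses likelihoods in place of erasure.

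It is easy to make the pattern come out white. The difficulty is to ensure that no other source does, since erasure may destroy the evidence against it. This leads to the problem studied here:

*Given a pattern, find a finite-state eraser whose output is white for that pattern and for no other source, and which erases as few symbols as possible.*

We first show that the "only if" part of [1, Proposition 7] is false. We then repair it with a different eraser, which also works symbol by symbol. Our main result, Proposition 4, allows a bounded buffer and goes beyond the assertion of [1] in four respects:

1. The pattern may be any irreducible hidden Markov model in which every symbol occurs. This includes PFSA with zero probabilities, which [1] leaves for future work.
2. The equivalence holds for every individual input sequence.
3. There is one output stream, even if the pattern has no synchronizing string.
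4. The fraction of symbols kept is within any prescribed $\varepsilon$ of the optimum over all erasure procedures. This optimum always exceeds the fraction kept in [1], and the ratio can be arbitrarily large.

Section II collects definitions and related work, and Section III gives the counterexample. Section IV develops the gates from which our erasers are built. Section V treats Markov chains, and Section VI shows how to remove hidden state. Section VII proves the main result, Section VIII compares rates, and Section IX concludes.

## II. Preliminary Concepts and Related Work

Fix an alphabet $\Sigma$ of $k\ge2$ symbols. White noise is the uniform i.i.d. law $W$, so $W(w)=k^{-|w|}$. We write $u\preceq w$ if $u$ is a subsequence of $w$, not necessarily contiguous.

A *code* is a finite complete prefix code of nonempty words. Codewords will serve as letters of new alphabets. For such letters, $W$ and $\preceq$ refer to the words spelled out over $\Sigma$.

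**Definition 1 (Model).** A model over a finite alphabet $A$ is a family $(M_a)_{a\in A}$ of nonnegative square matrices whose sum $\Pi$ is stochastic and irreducible. Put $M_w=M_{w_1}\cdots M_{w_n}$. From an initial distribution $\beta$, the stream begins with $w$ with probability $\beta M_w\mathbf 1$. The *law* of the model is $\mu(w)=\wp M_w\mathbf 1$, where $\wp$ is the stationary vector of $\Pi$. The model is *strict* if every entry of every $M_a$ is positive.

A PFSA is a model in which each row of each $M_a$ has at most one nonzero entry. It is *positive* if every state emits every symbol with positive probability. An *edge chain* is a finite strongly connected directed multigraph with a positive probability distribution on the edges leaving each state. Its random path is a model over the alphabet of edges.

**Definition 2 (Generic Sequence).** An infinite sequence is generic for $\mu$ if every word $w$ has limiting frequency $\mu(w)$ in it. It is *normal* if it is generic for $W$. Finite sequences are never generic.

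The law of a model is ergodic, and its stream from any initial state is almost surely generic. We will use the standard fact that an invariant probability measure dominated by a multiple of an ergodic one equals it.

**Definition 3 (Faithful Eraser).** An eraser is a probabilistic machine with finitely many states that reads its input from left to right and writes a subsequence of it. It may buffer boundedly many symbols, and is *instantaneous* if it buffers none. A random map is *faithful from $\mu$ to $\mu'$* if, for every input $x$, almost surely
$$\text{the output is generic for }\mu'\iff x\text{ is generic for }\mu .$$

By Fubini's theorem, a composition of faithful maps with independent coins is faithful.

**Definition 4 (White Rate).** For a law $\mu$ over $\Sigma$, let $R(\mu)$ be the supremum of the upper densities of sets $I\subseteq\mathbb N$ such that $x|_I$ is normal for some $x$ generic for $\mu$.

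No procedure that leaves a normal subsequence can keep a fraction larger than $R(\mu)$. If a model emits every symbol, then $R(\mu)>0$, because a white stream can be embedded greedily with bounded mean waiting times.

Whitening by rejection goes back to von Neumann [4], and Blum [5] extracts fair bits from Markov chains. Their extractors whiten whole families of sources, and so are not faithful. Agafonov's theorem [6] says that finite-state selection preserves normality. It has been extended to Markov measures [7] and to probabilistic selectors [8], and transducers that preserve normality are studied in [9]. These results preserve a law, whereas we must change it and be able to infer the input law from the output. For independent samples and unrestricted random maps, the analogous reduction to uniformity is due to Goldreich [10].

The next lemma is a standard window argument of the kind used in [6], [11].

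**Lemma 1 (Parsing).** Let $\mu,\mu'$ be laws of models. Suppose a deterministic finite-state machine cuts its input into nonempty blocks of bounded length, and writes for each block one letter that determines it. Suppose also that, from each of its states, $\mu$-almost every input gives an output generic for $\mu'$. Then the machine is faithful from $\mu$ to $\mu'$.

*Proof.* The frequency of a word in the input is, up to $o(1)$, a ratio of averages of functions of boundedly many consecutive output letters. If the output is generic, this frequency converges to a number determined by $\mu'$. A $\mu$-random input shows that the number is the one prescribed by $\mu$.

Conversely, fix an output word $v$, and let $d$ be $\mu'(v)$ divided by the mean block length. Let $C(s,z)$ count the occurrences of $v$ written while reading $z$ from state $s$. By bounded convergence,
$$\Delta_L=\mathbb E_\mu\max_s\big|C(s,X_1\cdots X_L)/L-d\big|\longrightarrow0 .$$
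Slide a window of length $L$ along a generic input. Away from the ends, each occurrence of $v$ is counted in $L-O(1)$ windows. Hence the number of occurrences per input letter has all its limit points within $\Delta_L+O(1/L)$ of $d$. Let $L\to\infty$, and divide by the number of blocks per input letter. ∎

In particular, parsing a strict model by a code $\mathcal C$ is faithful, and gives the strict model $(M_w)_{w\in\mathcal C}$.

## III. Failure of the Inverse-Automaton Annihilator

The test pattern S1 of [1, Fig. 5(b)] has two states. Symbol $0$ preserves the state and symbol $1$ switches it. Its symbol probabilities are $(1/5,4/5)$ in the first state and $(7/10,3/10)$ in the second. The annihilator of [1] therefore keeps the two symbols with probabilities $(4/5,1/5)$ in the first state and $(3/10,7/10)$ in the second.

**Proposition 1 (Counterexample).** Let $G'$ have the graph of S1, with symbol probabilities $(7/15,8/15)$ and $(2/5,3/5)$. Then $G'$ and S1 have different laws. Nevertheless, from either initial state of $G'$, one stream of the annihilator of S1 has a law absolutely continuous with respect to $W$, and so is almost surely normal.

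*Proof.* Symbol $1$ has frequency $24/55$ under S1 and $48/85$ under $G'$.

Take the copy of the annihilator that starts in the same state as $G'$. The transitions that emit and keep $0$ or $1$ have matrices
$$B_0=\begin{pmatrix}28/75&0\\0&3/25\end{pmatrix},\qquad B_1=\begin{pmatrix}0&8/75\\21/50&0\end{pmatrix}.$$
The erased transitions have matrix $D=\Pi-B_0-B_1$, where $\Pi$ is the transition matrix of $G'$. The vector $w=(9,8)$ satisfies
$$w\Pi=w,\qquad wB_0=wB_1=(84/25,\,24/25).$$
Put $v=w(I-D)=2wB_0$. Then $v(I-D)^{-1}B_a=v/2$ for $a=0,1$.

The matrix $(I-D)^{-1}B_a$ describes one output symbol $a$. So if the common initial state has the distribution $(7/9,2/9)$, which is proportional to $v$, every output word $u$ has probability $2^{-|u|}$. Both states have positive weight, and the claim follows. ∎

**Remark 1.** The proof in [1] treats the erased stream as if it were generated by the group sum of the two automata. But erased symbols still move the state, so the output is in general a different hidden Markov process.

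## IV. Faithful Gates

### A. Memoryless Gates

A *gate* on $A$ is an invertible substochastic matrix $\Psi$ indexed by $A$. Independently at each position, it replaces $a$ by $b$ with probability $\Psi(a,b)$, and deletes it with the remaining probability $\theta_a<1$. From the same initial distribution, it turns a model $(M_a)$ into
$$M'_b=(I-D)^{-1}\sum_a\Psi(a,b)M_a,\qquad D=\sum_a\theta_aM_a. \tag{1}$$
This is again a model, since $\sum_bM'_b$ is stochastic and dominates a positive multiple of $\Pi$.

The next proof uses a noncommutative form of the change of variable that undoes deletion in trace reconstruction [12], [13]. Letter-dependent deletion is treated there in [14].

**Lemma 2 (Memoryless Gate).** A gate is faithful from the law $\mu$ of $(M_a)$ to the law $\mu'$ of $(M'_b)$.

*Proof.* Factor the gate into a deletion with retention probabilities $\rho_a=1-\theta_a$, followed by an invertible stochastic substitution. Almost surely, the substitution multiplies the vector of frequencies of words of length $j$ by its $j$th tensor power, up to $o(1)$. That power is invertible, so the substitution is faithful.

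The deletion equals $j$ successive deletions with retention probabilities $\rho_a^{1/j}$. It therefore suffices to treat a deletion with all $\theta_a<1/2$.

Let $T$ be the shift. On $C(A^{\mathbb N})$ with the supremum norm, define
$$(S_af)(x)=1[x_1=a]\,f(Tx),\qquad \Theta=\sum_a\theta_aS_a,\qquad K_a=(I-\Theta)^{-1}\rho_aS_a .$$
With $K_u=K_{u_1}\cdots K_{u_j}$, the number $(K_u1)(x)$ is the probability that the output from $x$ begins with $u$. The operator
$$F=\sum_a(\theta_a/\rho_a)K_a=(I-\Theta)^{-1}\Theta$$
has norm less than one, because $\|\Theta\|<1/2$. Since $I+F=(I-\Theta)^{-1}$,
$$\rho_aS_a=\sum_{j\ge0}(-F)^jK_a .$$
Every cylinder indicator $S_w1$ is thus a uniform limit of linear combinations of the functions $K_u1$. These functions span a dense subspace.

Put $S=\sum_a\rho_aS_a$ and fix $x$. Let $\xi_t$ indicate that letter $t$ is kept and that the subsequent output begins with $u$. Its mean is $(SK_u1)(T^{t-1}x)$. It is determined by the coins at positions $t,\dots,t+L$, unless fewer than $|u|$ of the last $L$ are kept. That exception depends on the same coins, and its probability tends to zero uniformly as $L\to\infty$.

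The strong law for bounded, finitely dependent variables now shows that, almost surely, the averages of $\xi_t-\mathbb E\xi_t$ tend to zero for all $u$. Consequently, along any subsequence on which the empirical measures of $x$ converge to an invariant measure $\nu$, the output frequency of $u$ converges to
$$\nu(SK_u1)/\nu(S1).$$
For $\nu=\mu$ this is $\mu'(u)$, as a random input shows. So a generic input has a generic output.

Suppose instead that the output is generic. By density, every such $\nu$ satisfies $\nu(Sf)/\nu(S1)=\mu(Sf)/\mu(S1)$ for all continuous $f$. For $f\ge0$, invariance gives $\nu(f)/2\le\nu(Sf)\le\nu(f)$, and likewise for $\mu$. Hence $\nu\le4\mu$, so $\nu=\mu$ and $x$ is generic. ∎

### B. Loop Gates

The fault in Remark 1 disappears if only closed loops are erased.

Let $P,P'$ be edge chains on the same graph that differ only at a state $q$. Suppose $P(e)\ge\kappa P'(e)$ for the edges leaving $q$, where $\kappa>0$. An *excursion* is a path from $q$ to its first return to $q$. The *loop gate* copies the input path until it reaches $q$. After that, it keeps each excursion with probability $\kappa P'(e)/P(e)$, where $e$ is its first edge, and otherwise erases all of it. The decision is made on the first edge, so no edges are buffered.

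**Lemma 3 (Loop Gate).** The loop gate turns a random $P$-path into a random $P'$-path from the same state. It keeps a fraction $\kappa\wp(q)/\wp'(q)$ of the edges, where $\wp,\wp'$ are the stationary vectors. On input paths, it is faithful from $P$ to $P'$.

*Proof.* The excursions of a random path are i.i.d. The kept ones have the excursion law of $P'$, and form a fraction $\kappa$ of all excursions. The mean excursion lengths are $1/\wp(q)$ and $1/\wp'(q)$. This proves the first two claims.

If the input visits $q$ finitely often, neither it nor the output is generic. Otherwise, let its excursions be $z_1,z_2,\dots$. The path is generic if and only if both of the following hold:

(a) every finite string of excursions has its i.i.d. frequency;

(b) $\displaystyle\lim_{L\to\infty}\limsup_{N\to\infty}\frac1N\sum_{i\le N}|z_i|\,1[|z_i|>L]=0$.

Indeed, genericity gives (a), and makes the average length converge to the mean length $1/\wp(q)$. Together these give (b). Conversely, count the occurrences of a path $f$ by the excursion in which they start. This count depends on $|f|$ consecutive excursions and is at most the length of the first. By (a) and (b), its average and the average length have the same limits as on a random path. Since $|z_N|=o(N)$, the frequency of $f$ converges to the correct value.

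To compare (a) for input and output, merge the excursions longer than $L$ according to their first edge. The loop gate acts on the resulting finite alphabet as a memoryless deletion. Lemma 2, applied for every $L$, shows that almost surely (a) holds for the output if and only if it holds for the input.

Let $\rho>0$ be the least retention probability. Almost surely the kept excursions have positive lower density. So (b) for the output is equivalent to (b) for the numbers $|z_i|\,1[i\text{ is kept}]$, and it follows from (b) for the input.

If the input violates (b), there are $c>0$ and $L_j,N_j\to\infty$ with
$$\sum_{i\le N_j}|z_i|\,1[|z_i|>L_j]\ge cN_j .$$
The kept share of this sum lies in $[0,1]$ and has mean at least $\rho$. It is therefore at least $\rho/2$ with probability at least $\rho/2$. With positive probability this happens for infinitely many $j$, and then the output violates (b). Violation of (b) is a tail event of the coins, so it has probability one. ∎

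Applying one loop gate at each state in turn converts any edge chain into any other on the same graph. We call this composition a *cascade*. It already gives a correct form of the assertion in [1].

**Proposition 2 (Instantaneous Annihilation).** Let $G$ be a positive PFSA with law $\mu$. There are instantaneous erasers $E_q$, one for each state, such that $E_q$ turns the stream of $G$ from $q$ into exact white noise at a positive rate. If the input law is absolutely continuous with respect to a stationary ergodic law $\nu$, then almost surely some $E_q$ has normal output if and only if $\nu=\mu$.

*Proof.* Let $E_q$ follow the input through the graph of $G$ from $q$, and apply the cascade that makes all edge probabilities $1/k$. Exactness and the positive rate follow from Lemma 3. By Lemmas 1 and 3, the output is almost surely normal if and only if the input path from $q$ is generic.

If that path is generic, the input is generic for $\mu$, and so $\nu=\mu$. Conversely, $\mu$ is a mixture of the laws from the individual states. Hence $\mu$-almost every input has a generic path from some state. ∎

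## V. Whitening a Markov Chain at Full Rate

We first express the white rate in terms of couplings.

**Definition 5 (Carried Rate).** A law $\mu$ over a code *carries* $r>0$ if there are jointly distributed $X\sim\mu$ and $Y\in\Sigma^{\mathbb N}$ such that the law of $Y$ is absolutely continuous with respect to $W$ and, almost surely,
$$Y_1\cdots Y_{\lceil rn\rceil}\preceq X_1\cdots X_n\quad\text{for all large }n.$$
Thus $r$ is measured in symbols per letter.

**Lemma 4 (Subsequence Coupling).** Let $\mu$ be the law of a model.

1. If its alphabet is $\Sigma$, then $\mu$ carries every $r\in(0,R(\mu))$.
2. Suppose $\mu$ carries $r$. Let $\nu\ll\mu$ be a probability law, and let $0<r_1<r$. The first $n$ letters under $\nu$ can be coupled with an exactly white word of $\lceil r_1n\rceil$ symbols, so that the word is a subsequence of the letters with probability tending to one.

*Proof.* (1) Take a generic $x$ and a set $I$ of upper density $d>r$ with $x|_I$ normal. Mark the positions in $I$. Let $\pi$ be a limit of the empirical measures of the marked sequence, along times at which the density tends to $d$. It is invariant, its symbol marginal is $\mu$, and a position is marked with probability $d$.

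Consider the event that position one is marked and the marked symbols begin with $u$. It is open and has limiting frequency $dW(u)$. Its $\pi$-measure is therefore at most $dW(u)$.

By the ergodic theorem, the invariant event that the marks have density greater than $r$ has positive measure. Condition on this event. The symbol marginal is still $\mu$, since it is invariant and dominated by a multiple of $\mu$. Let $Y$ be the sequence of marked symbols. For each position of the first mark, the corresponding part of the law of $Y$ is dominated by a multiple of $W$, by invariance and the bound above. So Definition 5 is satisfied.

(2) Reweight the joint law by $(d\nu/d\mu)(X)$. The stream $Y$ still has a density with respect to $W$. By reverse martingale convergence and the zero-one law, the law of $Y_{i+1}Y_{i+2}\cdots$ tends to $W$ in total variation as $i\to\infty$. For fixed $i$, its first $\lceil r_1n\rceil$ symbols embed in $X_1\cdots X_n$ with probability tending to one. Replace them by an exactly white word using a maximal coupling, and let $i$ grow slowly. ∎

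Such a coupling gives neither an exactly white output nor faithfulness. To obtain both, we use one code in which words typical of the pattern are long and words typical of white noise are short. Replacing long words by short ones is a triangular gate, and a cascade removes the remaining error.

**Proposition 3 (Markov Chains).** Let $A$ be a code over $\Sigma$. Let $P$ be a Markov chain on $A$ with positive transition probabilities, whose stationary law $\mu$ carries $r$, and let $0<r'<r$. There is an eraser that is faithful from $\mu$ to $W$ with the following property. On the chain, from any initial distribution, its output is exactly white, and almost surely it writes asymptotically at least $r'$ symbols per letter.

*Proof.* If $P(a,b)=W(b)$ for all $a,b$, copy the input after its first letter and use Lemma 1. Assume otherwise.

Write $P_q$ for the law of the letters that follow $q$, and put
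$$\Lambda_q(w)=\frac{P_q(w)}{W(w)},\qquad c=\min_{a,b}\frac{P(a,b)}{W(b)}\le1,\qquad w_0=\min_aW(a).$$
Let $L$ be the greatest length of a letter. Fix $r_1\in(r',r)$ and a small $\eta>0$. Constants in $O(\eta)$ depend only on $A$, $P$ and $r$.

*Step 1: Steering the last letter.* For each $p\in A$ we construct a code $\mathcal Z_p$ over $A$. The set $\mathcal Z_p^t$ of its words ending in the letter $t$ will satisfy
$$P_p(\mathcal Z_p^t)\ge(1-\eta)W(t)\qquad(t\in A). \tag{2}$$
Choose $j$ so that every word in $A^j$ has probability at most $\eta w_0/2$. Greedily partition $A^j$ into classes indexed by $t$, of probabilities at least $(1-\eta/2)W(t)$. After a word of class $t$, read on until $t$ appears. Give up after a fixed number of letters, chosen so that this happens with probability at most $\eta/2$. This gives (2). Let $j_0$ bound the number of letters in all these codewords.

*Step 2: The coupling.* Put $\Lambda_*=\eta^{-1}c^{-j_0}$. Under $P_q$, the quantity $i^{-1}\log\Lambda_q(X_1\cdots X_i)$ converges almost surely to a positive relative entropy rate. Choose $\ell$ so that, for each $q$, the event
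$$F_q=\{\Lambda_q(X_1\cdots X_i)\ge\Lambda_*\text{ for all }i\ge\ell\}$$
has probability at least $1-\eta$.

Take $n\ge\ell$ large, with $s=\lceil r_1n\rceil\ge\ell L$. For each $q$, apply Lemma 4 to $P_q(\cdot\mid F_q)$. It couples the first $n$ letters $X$ with a white stream $Y$ so that the *failure* event $Y_1\cdots Y_s\not\preceq X$ has probability at most $\eta^2w_0^\ell$.

For $y\in A^*$, let $\phi(y)$ be the probability of failure given that $Y$ begins with $y$. This is a nonnegative martingale under $W$, and $\phi(ya)\le\phi(y)/w_0$. Hence $\phi\le\eta^2$ on $A^\ell$. By the maximal inequality, the probability that $\phi$ ever exceeds $\eta$ is at most $\eta$.

*Step 3: The code $\mathcal C_q$.* Read $\ell$ letters, and then distinguish two cases.

- If $\Lambda_q<\Lambda_*$, continue until the word $y$ read so far has $\phi(y)>\eta$ or has more than $s-L$ symbols. Then read one more letter $t$. The codeword $yt$ is called *short*.
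- Otherwise continue, and end the codeword as soon as $\Lambda_q<\Lambda_*$. If this has not happened after $n$ letters, call those letters $x$ a *stem* and append a word of $\mathcal Z_p$, where $p$ is the last letter of $x$. All these codewords are called *long*.

For a short word $yt$, the word $y$ has at most $s$ symbols and $\phi(y)\le\eta/w_0$. Every long word $w$ has $\Lambda_q(w)\ge\Lambda_*c^{j_0}$, that is,
$$W(w)\le\eta P_q(w). \tag{3}$$
In particular, the short words have total white probability at least $1-\eta$.

*Step 4: The gate.* For a short word $yt$, let $\gamma(x,y)$ be the probability that $X=x$, that $Y$ begins with $y$, and that there is no failure. If $\gamma(x,y)>0$, then $x$ is a stem and $y\preceq x$. Moreover,
$$\sum_x\gamma(x,y)\ge(1-\eta/w_0)W(y),\qquad \sum_y\gamma(x,y)\le\frac{P_q(x)}{1-\eta}. \tag{4}$$
For a stem $x$ ending in $p$, and $z\in\mathcal Z_p^t$, put
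$$\Psi_q(xz,yt)=(1-\eta)^3\,\frac{\gamma(x,y)}{P_q(x)}\,\frac{W(t)}{P_p(\mathcal Z_p^t)} .$$
All other off-diagonal entries are zero. By (2) and (4), the off-diagonal entries of a row sum to at most $1-\eta$. Put the remainder on the diagonal.

The matrix $\Psi_q$ is stochastic and triangular, with diagonal at least $\eta$. It replaces each word by a subsequence with the same last letter. The resulting distribution $P'_q=P_q\Psi_q$ satisfies
$$P'_q(u)\ge\kappa W(u)\quad(u\in\mathcal C_q),\qquad \kappa=(1-\eta)^3(1-\eta/w_0). \tag{5}$$
For short words this follows from (4). For long words it follows from (3) and the diagonal entry.

*Step 5: Exactness and faithfulness.* Form a graph on $A$, with an edge from $q$ to the last letter of $w$ for each $w\in\mathcal C_q$. It is strongly connected by (2). The eraser discards its first input letter, uses it as the initial state, and parses the rest into edges. This gives the edge chain with probabilities $P_q(w)$.

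The matrices $\Psi_q$ form one gate on the edges. It preserves both endpoints, so it produces the edge chain $P'$. A cascade with the constant $\kappa$ of (5) then produces the edge chain with probabilities $W(w)$. Since each $\mathcal C_q$ is a complete prefix code, its labels spell exact white noise.

The parsing, the gate and the cascade are faithful by Lemmas 1–3. By Lemma 1 again, the final path is generic if and only if its labels spell a normal sequence.

*Step 6: The rate.* Every chain in the cascade has edge probabilities at least $\kappa W$. The last letter of a short word is unrestricted, so each chain moves to state $t$ with probability at least $\kappa(1-\eta)W(t)$. Its stationary vector is therefore $W(t)+O(\eta)$. By Lemma 3, the cascade keeps a fraction $1-O(\eta)$ of the edges.

With probability at least $1-2\eta$, an output codeword is short and was not stopped by $\phi$. It then has more than $s-L$ symbols. An input codeword is short with probability at most $\eta$, so its mean length is at most $n+j_0+\eta(s+1)$ letters. The rate is at least
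$$\frac{(1-O(\eta))(s-L)}{n+j_0+\eta(s+1)} .$$
This exceeds $r'$ when $\eta$ is small and then $n$ is large. ∎

## VI. Removal of Hidden State

A finite-state machine cannot in general track the conditional distribution of a hidden state. We now construct gates that make such tracking unnecessary. The tools are the minimal linear representation of an automaton [15], and a spanning argument familiar from finitely correlated states [16].

Fix a strict *base model* with stationary vector $\alpha$. Let $\mathfrak A$ be the unital algebra generated by its matrices, and put
$$U=\alpha\mathfrak A,\qquad U_0=\{\beta\in U:\beta B\mathbf 1=0\text{ for all }B\in\mathfrak A\}.$$
Each $B\in\mathfrak A$ acts on $U/U_0$ by right multiplication. Denote this operator by $\widehat B$, and the algebra of all operators on $U/U_0$ by $\mathfrak E$. For $\beta\in U$, the number $\beta B\mathbf 1$ depends only on $\widehat B$ and the class of $\beta$.

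Call a strict model *full* if its matrices lie in $\mathfrak A$ and the operators $\widehat M_w$ span $\mathfrak E$.

The base model is full. Indeed, $\mathfrak A$ contains $\lim\Pi^n=\mathbf 1\alpha$, and $B\mathbf 1\alpha C$ acts by $\beta\mapsto(\beta B\mathbf 1)\,\alpha C$. The functionals $\beta\mapsto\beta B\mathbf 1$ separate the points of $U/U_0$, and the vectors $\alpha C$ span it.

**Lemma 5 (Resetting Gate).** Let $(M_a)$ be a full model over a code $A$, whose law $\mu$ carries $r$. Let $\emptyset\ne A_0\subsetneq A$ and $0<r'<r$. There is a code over $A$, divided into nonempty parts $\mathcal S$ and $\mathcal L$, and a gate on it that replaces words only by their subsequences, such that:

1. the output model $(M'_v)$ is full;
2. $\widehat M'_v$ has rank one for every $v\in\mathcal S$;
3. every $v\in\mathcal L$ contains a letter outside $A_0$, and $\widehat M'_v$ has the same rank as $\widehat M_v$;
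4. the output law carries $r'/\lambda$, where $\lambda$ is the almost sure limiting number of output letters per input letter.

*Proof.* Fix a small $\eta>0$. Let $J=\lim\Pi^n=\mathbf 1\wp\in\mathfrak A$. The operator $\widehat J$ has rank one, since $\alpha J\mathbf 1=1$. By strictness, there is $c>0$ such that every letter has probability at least $c$ from every state.

*Step 1: Buffers.* For $m\ge g$, let $\mathcal X$ consist of the words in $A^m$ that contain every word of $A^g$ as a subsequence, and whose first $g$ letters are not all in $A_0$. Taking $g$ large, and then $m$ large, makes $\mu(\mathcal X)$ arbitrarily close to one.

We claim that, for suitable $g$ and $m$, the operators $\widehat M_x$ with $x\in\mathcal X$ span $\mathfrak E$, and there is $f:\mathcal X\to(0,1)$ with
$$\sum_{x\in\mathcal X}f(x)\widehat M_x=(1-\eta)\widehat J. \tag{6}$$
By fullness, we may fix pairs of words $(y_i,z_i)$ such that the operators $\widehat M_{y_i}\widehat J\widehat M_{z_i}$ form a basis of $\mathfrak E$. Let $V_i$ be the sum of $\widehat M_x$ over the $x\in\mathcal X$ that begin with $y_i$ and end with $z_i$. Let $V$ be the sum over all of $\mathcal X$.

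The entries of $\sum_{x\in A^m\setminus\mathcal X}M_x$ are at most $(1-\mu(\mathcal X))/\min\wp$. Hence, as $m\to\infty$ and $\mu(\mathcal X)\to1$,
$$V_i\to\widehat M_{y_i}\widehat J\widehat M_{z_i},\qquad V\to\widehat J .$$
Eventually the $V_i$ form a basis, and $(1-\eta)(\widehat J-V)=\sum_it_iV_i$ with all $t_i\to0$. The claim follows with
$$f(x)=1-\eta+\sum_it_i\,1[x\text{ begins with }y_i\text{ and ends with }z_i].$$

*Step 2: The gate.* For large $n$, let $\mathcal S=A_0^gA^n$. Let $\mathcal L$ consist of the words of length $n+2m$ whose first $g$ letters are not all in $A_0$. Their union is a code.

For $h\in A_0^g$ and $u\in A^n$, choose real coefficients with
$$\sum_{x,x'\in\mathcal X}t_{h,u}(x,x')\,\widehat M_x\widehat M_u\widehat M_{x'}=-\widehat M_h\widehat M_u. \tag{7}$$
They exist because both $\widehat M_h$ and the identity are linear combinations of the $\widehat M_x$. For a small $\tau>0$, define
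$$\Psi(w,w)=\tau,\qquad \Psi(xux',hu)=\frac{f(x)f(x')}{|A_0|^g}+\tau\,t_{h,u}(x,x')\quad(x,x'\in\mathcal X),$$
with all other entries zero. For sufficiently small $\tau$, this matrix is nonnegative and substochastic. It is triangular with positive diagonal, so it is a gate. Also $hu\preceq xux'$.

Put $B_v=\sum_w\Psi(w,v)M_w$. By (7), the terms containing $\tau$ cancel in $\widehat B_{hu}$. By (6) and $JM_uJ=\mu(u)J$,
$$\widehat B_{hu}=\frac{(1-\eta)^2\mu(u)}{|A_0|^g}\,\widehat J,\qquad B_v=\tau M_v\quad(v\in\mathcal L). \tag{8}$$
By (1), $M'_v=(I-D)^{-1}B_v$, and $(I-D)^{-1}$ is an invertible element of $\mathfrak A$. This proves properties 2 and 3.

The output is strict because $M'_v\ge\tau M_v$. For any $u$, the operator $\widehat M_u$ is nonzero, so the products $\widehat M_x\widehat M_u\widehat M_{x'}$ span $\mathfrak E$. Hence the $\widehat M'_v$ with $v\in\mathcal L$ span $\mathfrak E$, which proves property 1.

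*Step 3: The rate.* The stationary vector of the output model is $\lim_j\alpha(\Pi')^j$, which lies in $U$. Start the input from this vector, so that the output is stationary.

Given all earlier codewords and coins, the state distribution is a probability vector $\beta\in U$. By (8), the next codeword is replaced by a word of $A_0^gu$ with probability $(1-\eta)^2\mu(u)$, whatever the past. The output therefore contains i.i.d. blocks $u_1,u_2,\dots$ with law $\mu|_{A^n}$. They appear at a rate of at least $(1-\eta)^2/(n+2m)$ per input letter.

Fix $r_1\in(r',r)$ and put $s=\lceil r_1n\rceil$. Take the coupling of Lemma 4 for $\mu$, with failure probability at most $\eta$. We embed white noise in the blocks by rounds. In each round, take the next unused block and draw a white word of length $s$ from the coupling, conditionally on that block. If the word is not a subsequence of the block, embed it greedily in the following blocks, and discard the rest of the last block used.

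The rounds are i.i.d., so their words concatenate to exact white noise. The mean number of blocks in a round is at most
$$1+\eta\Big(1+\frac{s}{cn}\Big)=1+O(\eta).$$
The number of white symbols per input letter is therefore at least $(1-O(\eta))\,s/(n+2m)$. This exceeds $r'$ when $\eta$ is small and then $n$ is large, which proves property 4. ∎

## VII. Faithful Annihilation

### A. Construction of the Annihilator

The annihilator is a composition of four erasers.

1. Delete each symbol independently with a small probability $\theta>0$. This makes the model strict.
2. Apply Lemma 5, with $A_0$ a single symbol. Call the parts of the code $\mathcal S_1$ and $\mathcal L_1$. The letters of $\mathcal S_1$ now have rank one.
3. Apply Lemma 5 again, with $A=\mathcal S_1\cup\mathcal L_1$ and $A_0=\mathcal L_1$. All letters now have rank one, so they form a Markov chain.
4. Apply Proposition 3 to this chain.

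### B. Correctness

**Proposition 4 (Main Result).** Let $\mu$ be the law of an irreducible hidden Markov model over $\Sigma$ in which every symbol has positive probability, and let $\varepsilon>0$. There is a finite-state eraser $E$ such that:

1. if $X\sim\mu$, then $E(X)$ is exactly white noise;
2. for every sequence $x$, the output $E(x)$ is almost surely normal if $x$ is generic for $\mu$, and almost surely not normal otherwise;
3. if $X\sim\mu$, then almost surely the asymptotic fraction of symbols kept is at least $R(\mu)-\varepsilon$.

No erasure procedure with normal output keeps a fraction greater than $R(\mu)$ of a sequence generic for $\mu$.

*Proof.* The last assertion is Definition 4. Choose
$$\max(0,R(\mu)-\varepsilon)<r_4<r_3<r_2<r_1<r_0<R(\mu).$$
Let $\lambda_i$ be the limiting number of letters after stage $i$ per original symbol. By Lemma 4, $\mu$ carries $r_0$.

*Stage 1.* Choose $\theta>0$ with $(1-\theta)r_0>r_1$. Define
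$$Z=\sqrt{1-\theta}\,(I-\theta\Pi)^{-1/2}$$
by the binomial series. Its coefficients are positive and sum to one. Since $\Pi$ is irreducible, $Z$ is a stochastic matrix with positive entries, and $\wp Z=\wp$.

By (1), the output has matrices $Z^2M_a$ and initial vector $\wp$. Its law is therefore the law of the model $(ZM_aZ)$, whose stationary vector is $\wp$. This model is strict because no $M_a$ vanishes. We take it as the base model of Section VI.

Take $X,Y$ as in Definition 5, and embed $Y$ greedily in $X$. The surviving part of $Y$ arises from $Y$ by independent deletion. This operation preserves $W$, and hence absolute continuity with respect to $W$. Both streams shrink by the factor $\lambda_1=1-\theta$. So the base model carries every positive rate below $r_0$, and in particular $r_1/\lambda_1$.

*Stages 2 and 3.* By Lemma 5, these stages can be chosen so that their outputs carry $r_2/\lambda_2$ and $r_3/\lambda_3$. Let $(M''_v)$ be the resulting model, over the code $\mathcal S_2\cup\mathcal L_2$.

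Every $\widehat M''_v$ has rank one. For $v\in\mathcal S_2$ this is property 2 of Lemma 5. A word $v\in\mathcal L_2$ contains a letter of $\mathcal S_1$, so property 3 bounds its rank by one. The rank is not zero, by strictness.

Consequently, after a letter $v$, the class in $U/U_0$ of the conditional state distribution depends only on $v$. It is the unique class of total mass one in the image of $\widehat M''_v$, and it determines the law of the future. Thus, from any initial distribution in $U$, the letters form a Markov chain with the same positive transition probabilities. This applies to the actual initial vector $\wp$, and also to the stationary vector of $(M''_v)$.

*Stage 4.* Proposition 3 turns this chain into exact white noise, at a rate of at least $r_4/\lambda_3$ symbols per letter. That is at least $r_4$ symbols per original symbol. This proves assertions 1 and 3.

Stage 1 is faithful by Lemma 2, stages 2 and 3 by Lemmas 1 and 2, and stage 4 by Proposition 3. Their composition is a finite-state eraser that is faithful from $\mu$ to $W$, which is assertion 2. ∎

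**Remark 2.** The hypothesis on symbols is necessary for assertion 1, since erasure cannot create a symbol. Assertion 2 covers the pattern started from any hidden state, and rejects every other stationary ergodic source.

## VIII. Performance of Faithful Annihilators

Let $G$ be a positive PFSA with symbol probabilities $\widetilde\Pi(q,a)$. The annihilator of [1] keeps the fraction $\sum_q\wp_q\mathscr H_q$ of its stream, where $\mathscr H_q$ is the harmonic mean of row $q$ of $\widetilde\Pi$ [1, Corollary 1].

**Proposition 5 (Comparison of Rates).** If $\mu$ is the law of $G$, then
$$\sum_q\wp_q\mathscr H_q\;<\;k\sum_q\wp_q\min_a\widetilde\Pi(q,a)\;\le\;R(\mu)\;\le\;k\min_a\mu(a).$$
The ratio of $R(\mu)$ to the first quantity is unbounded, already for binary PFSA with two states.

*Proof.* The first inequality holds because $\sum_a\widetilde\Pi(q,a)^{-1}$ exceeds its largest term.

For the second, keep symbol $a$ at state $q$ with probability $\min_b\widetilde\Pi(q,b)/\widetilde\Pi(q,a)$. Given the past, all symbols are then equally likely to be emitted and kept. The output is white and has the stated density.

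For the third, a normal subsequence of upper density $d$ forces every symbol to have frequency at least $d/k$ in the input.

Finally, consider the binary chain that repeats its last symbol with probability $p\le1/2$. Here $\mathscr H_q=2p(1-p)$. Embed an independent white stream greedily. The mean waiting time is $2$ for a repeated symbol and $1/(1-p)\le2$ for a changed one. Hence $R(\mu)\ge1/2$, while $2p(1-p)\to0$ as $p\to0$. ∎

For i.i.d. patterns the two bounds on $R(\mu)$ coincide, so $R(\mu)=k\min_a\mu(a)$. For S1, the annihilator of [1] keeps about $0.393$ of the symbols, whereas $R(\mu)\ge6/11\approx0.545$.

## IX. Summary, Conclusions & Future Work

The annihilator of [1] can accept a wrong source, but the principle behind it is valid in much greater generality. Every irreducible hidden Markov pattern that uses the whole alphabet has an exact, faithful, finite-state annihilator with one output stream. Requiring exactness, faithfulness and finite memory does not lower the supremum of achievable rates.

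We have not bounded the number of states needed for a given $\varepsilon$. Nor have we bounded the stream length needed to reject a given wrong source, which may be large because the diagonal entries in Lemma 5 are small. The instantaneous erasers of Proposition 2 carry no guarantee of optimality, and the best faithful rate without a buffer remains to be determined.
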